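# Lower Bounds for Over-Specified ℓ₀-Constrained Regression with Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies $\ell_0$-constrained least squares for multi-site data when the sparsity budget exceeds the true sparsity $s$ by a surplus $m$. Zhao and Shen showed that, with high probability, difference of convex (DC) programming finds the global minimizer in polynomial time when $m=0$, and returns a set containing every true variable when $m>0$. We show that with a surplus the global minimizer can be intractable and can lose true variables.

Our examples satisfy all their assumptions. They have Gaussian noise and fixed designs with $p\le n$, whose normalized Gram matrices have smallest eigenvalue arbitrarily close to one. First, under the randomized Gap Exponential Time Hypothesis, and for regularly growing $m\le n/C$, even approximate minimization takes time $(n/m)^{cm}$, although the true coefficients are known. This is optimal up to the constant in the exponent when $m\le n^{1-\Omega(1)}$. Second, with no complexity assumption, two sites sharing at most $\log n$ global effects must exchange $n^c$ bits when $m=2$. Third, for $s\ge2$ and $Cs\le m\le n^c$, the global minimizer can discard $\lfloor s/2\rfloor$ true effects of order $\sigma\sqrt{m\log n/(sn)}$ with probability tending to one. This order is the largest possible.

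**Keywords:** Multi-site studies, best subset selection, over-selection consistency, computational lower bounds, communication complexity.

## 1. Introduction

Multi-site studies pool data to estimate effects that all sites share, while allowing each site its own nuisance effects (Duan et al., 2022). With many candidate covariates, a natural estimator minimizes the pooled residual sum of squares subject to one bound $\kappa$ on the number of nonzero coefficients. The true sparsity $s$ is rarely known, so $\kappa$ is often an upper estimate. We call $m=\kappa-s$ the *surplus*.

Zhao and Shen (2024, Theorem 5.1), extending Li et al. (2023), prove two results about a DC algorithm for this problem under eigenvalue and signal strength conditions. If $m=0$, the algorithm finds the global minimizer in polynomial time with high probability. If $m>0$, its output contains every true variable, a property they call over-selection consistency. One might hope to merge the two statements, so that for every surplus the global minimizer is both computable and over-selection consistent.

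Existing hardness results do not rule this out. In one group, an adversary chooses the response (Natarajan, 1995; Foster et al., 2015; Chen et al., 2019; Gupte and Vaikuntanathan, 2021; Lin et al., 2026). In another, the response follows a linear model and the difficulty is to find its hidden coefficients (Zhang et al., 2014; Gupte et al., 2024; Gao and Aragam, 2025). Communication lower bounds divide in the same way (Kacham and Woodruff, 2022; Braverman et al., 2016). Under the assumptions of Zhao and Shen, the response is random and the coefficients are easy to find. Any remaining difficulty comes from fitting Gaussian noise that is independent of the design.

On the statistical side, the closest work is Guo et al. (2020). Their Theorem 2.3 shows that best subset selection retains all true variables under a margin condition. With restricted eigenvalues bounded below, that condition holds if the nonzero coefficients exceed a multiple of $\sigma\sqrt{(m+1)\log p/n}$. Their converse, Theorem 2.2, concerns $m=0$. To our knowledge, it was not known whether the factor $\sqrt m$, which the DC algorithm does not need, is necessary for the global minimizer.

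This paper answers both questions by one construction. Section 2 defines the model, and Section 3 records upper bounds. Section 4 states the lower bounds, Section 5 presents the construction, and Section 6 concludes. Proofs are in the appendices.

### 1.1 Our Contribution

Fix $\delta\in(0,1/2]$. All our designs have $p\le n$ and a normalized Gram matrix with smallest eigenvalue at least $1-\delta$. The constants $c$ and $C$ depend on $\delta$.

1. Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), approximate minimization on model-generated data takes time $(n/m)^{cm}$ for regularly growing $m\le n/C$. A bounded surplus allows polynomial time.

2. Unconditionally, a surplus of two forces two sites with at most $\log n$ global effects to exchange $n^c$ bits. On the same class of models, a surplus of one needs only $O(\log^3 n)$ bits.

3. For $Cs\le m\le n^c$, the true coefficients discarded by the global minimizer can have squared norm of order $\sigma^2m\log n/n$, matching the upper bound. The minimizer can miss the entire true support when $\kappa$ is only a constant multiple of $s$.

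## 2. Heterogeneous Linear Model

Site $j=1,\dots,K$ observes
$$
Y_j=X_j\beta_0^0+W_j\beta_j^0+\varepsilon_j ,
$$
where $\beta_0^0\in\mathbb R^{p_0}$ holds the global effects and $\beta_j^0$ the site-specific effects. Stacking the sites gives $Y=X\beta^0+\varepsilon$, with a fixed design $X\in\mathbb R^{n\times p}$ and $\varepsilon\sim N(0,\sigma^2I_n)$. Let $A^0$ be the support of $\beta^0$, let $s=|A^0|$, and let $\beta_{\min}=\min_{i\in A^0}|\beta_i^0|$.

For $\delta\in(0,1/2]$, we call the model **$\delta$-regular** if every column of $X$ has norm $\sqrt n$ and
$$
X^TX/n\succeq(1-\delta)I_p,\qquad \beta_{\min}\ge200\,\sigma\sqrt{\log(np)/n}. \tag{1}
$$

Such a model satisfies Assumptions 1–4 of Zhao and Shen (2024) for every $\kappa$, with an empty hypothesized set. In their notation one may take $c_1=1-\delta$, $c_2=1$ and $c_3=(1-\delta)^{-1/2}$. The degree of separation is at least $(1-\delta)\beta_{\min}^2$. Their tuning conditions hold with $\tau=\beta_{\min}/2$ and $\lambda=c_1/6$.

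We call a $\delta$-regular model **canonical** if $\sigma=1$, every global effect equals $6$, and every site-specific effect equals $0$. In a canonical model no parameter is unknown.

## 3. Constrained Optimization with a Surplus

We consider
$$
\mathrm{OPT}=\min\{\mathrm{RSS}(\beta):\|\beta\|_0\le\kappa\},\qquad \mathrm{RSS}(\beta)=\|Y-X\beta\|^2,\qquad \kappa=s+m. \tag{2}
$$
The following benchmark is a variant of Theorem 2.3 of Guo et al. (2020).

**Proposition 3.1.** *Suppose that $\|Xv\|^2\ge c_1n\|v\|^2$ for all $2\kappa$-sparse $v$, and that $c_1n\beta_{\min}^2\ge128\sigma^2\log(np)$. With probability $1-O(n^{-2})$, the support $S$ of every minimizer of (2) satisfies*
$$
\|\beta^0_{A^0\setminus S}\|^2\le\frac{64\sigma^2m\log(np)}{c_1n},\qquad |A^0\setminus S|\le\frac m2,\qquad |A^0\triangle S|\le2m. \tag{3}
$$

Suppose we have a set of size at most $\kappa$ that contains $A^0$. By (3), it differs from $S$ in at most $3m$ places, so $(p+1)^{3m}$ least squares fits solve (2). The DC algorithm supplies such a set with high probability. In a $\delta$-regular model, so do the $\kappa$ ordinary least squares coefficients of largest magnitude, since each coefficient has variance at most $2\sigma^2/n$.

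## 4. Theoretical Results

Probabilities below are over the noise and the algorithm's own randomness, for each fixed design.

### 4.1 Running Time

Algorithms read their real inputs to whatever finite precision they request. We use the following hypothesis.

**Hypothesis H.** There are $\Delta\in\mathbb N$ and $\eta_0>0$ such that no randomized algorithm running in time $O(2^{\eta_0V})$ estimates the maximum cut of every $V$-vertex graph of maximum degree at most $\Delta$ to within $\eta_0V$ with probability $2/3$.

Hypothesis H follows from randomized Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017) by the linear-size reductions of Papadimitriou and Yannakakis (1991). Its analogue for polynomial time follows from $\mathrm{NP}\not\subseteq\mathrm{BPP}$ (Arora et al., 1998).

We say that an integer sequence $m(n)\ge1$ *grows regularly* if it is nondecreasing, unbounded, computable in time polynomial in $n$, and satisfies $m(n+1)\le2m(n)$.

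**Theorem 4.1.** *Fix $\delta\in(0,1/2]$ and assume Hypothesis H. There are $c,C>0$ with the following property. Let $m=m(n)$ grow regularly, with $m\le n/C$ for large $n$. Suppose that on every canonical $\delta$-regular model with $n$ observations, with probability at least $3/4$, an algorithm returns within time $T(n)$ a feasible point of (2) satisfying*
$$
\mathrm{RSS}(\tilde\beta)\le\mathrm{OPT}+c\,m\log(n/m).
$$
*Then $T(n)>(n/m)^{cm}$ for infinitely many $n$.*

*If in addition $m\ge n^{c'}$ for some $c'>0$, then $\mathrm{NP}\not\subseteq\mathrm{BPP}$ may replace Hypothesis H, with the conclusion that $T$ is not polynomially bounded.*

Since $p\le n$, Section 3 gives the upper bound $n^{O(m)}$. Under Hypothesis H, the complexity is therefore $n^{\Theta(m)}$ for regularly growing $m\le n^{1-\Omega(1)}$. The lower bound is superpolynomial however slowly $m$ grows.

### 4.2 Communication

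In a two-site protocol, site $j$ starts with $(X_j,W_j,Y_j)$. The protocol *produces* $\tilde\beta$ if site $j$ ends knowing $(\tilde\beta_0,\tilde\beta_j)$. Local computation and the number of rounds are unrestricted.

**Theorem 4.2.** *Fix $\delta\in(0,1/2]$. There is $c>0$ such that the following holds for all large $n$. Let $m=2$. No randomized protocol exchanging at most $n^c$ bits can, on every canonical $\delta$-regular two-site model with $p_0\le\log n$, produce with probability at least $3/4$ a feasible point satisfying $\mathrm{RSS}(\tilde\beta)\le\mathrm{OPT}+c\log n$.*

**Remark 1.** A surplus of two is the smallest for which this happens. If $m\le1$, then by (3) the minimizer contains all global effects. The sites exchange the Gram matrices of $(X_j,Y_j)$. Each can then evaluate the pooled fit obtained by adding any one of its own covariates, and they compare their best fits. This uses $O(p_0^2)$ numbers. By (1), rounding them to $O(\log n)$ digits gives additive error $o(1)$, so $O(\log^3n)$ bits suffice.

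### 4.3 Selection Consistency

**Theorem 4.3.** *Fix $\delta\in(0,1/2]$. There are $c,C>0$ with the following property. Let $s=s(n)\ge1$ and $m=m(n)$ satisfy $Cs\le m\le n^c$, and prescribe any $s$ signs. For all large $n$ there is a $\delta$-regular model with $m+1$ sites and $p_0=s$, whose nonzero coefficients are exactly the global effects. These have the prescribed signs and a common magnitude*
$$
\beta_*\ge c\,\sigma\sqrt{\frac{m\log n}{sn}},
$$
*and the following statements hold.*

1. *With probability tending to one, every minimizer of (2) sets all positive global effects to zero or sets all negative global effects to zero.*
2. *If all signs are positive, then with probability at least $1/2-o(1)$ every minimizer has $\hat\beta_0=0$. This probability tends to one if $s^2\log n/m\to\infty$.*

With balanced signs and $s\ge2$, part 1 attains the first bound in (3) up to a constant. In particular, the factor $\sqrt m$ in the signal strength required for sure screening is necessary. With $m=\lceil Cs\rceil$, part 2 gives a minimizer whose support is disjoint from $A^0$ with probability tending to one. On the same data, the choice $\kappa=s$ recovers $A^0$ exactly, by (3).

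**Remark 2.** For bounded $s$, the discarded effects have order $\sigma\sqrt{K\log n/n}$. This is the usual detection level for a sample of size $n/K$. One surplus variable per site can thus cancel the benefit of pooling for the exact minimizer, while the DC algorithm remains over-selection consistent.

## 5. Construction

A lower bound must force the spurious variables at different sites to interact. The obstacle is cancellation. If many columns share a component that links them to other sites, two of them can be selected with opposite signs, and the link disappears at almost no cost. We therefore need a site at which one column fits the noise strictly better, per column, than any larger set.

### 5.1 A Site with Diminishing Returns

For vectors $\omega_1,\dots,\omega_d$, write $P_S$ for the projection onto the span of $\{\omega_i:i\in S\}$.

**Lemma 5.1.** *For every $\delta\in(0,1/2]$ there are $\gamma\in(0,1/100]$ and $L_0$ with the following property. For integers $L\ge L_0$ and $0\le\ell\le L$, there is an explicit family of unit vectors $\omega_1,\dots,\omega_d\in\mathbb R^{n_0}$, with $n_0\le8^L$, partitioned into $2^\ell$ classes. Its Gram matrix is at least $(1-\delta/2)I$.*

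*Let $\varepsilon\sim N(0,I_{n_0})$ and $\nu=\mathbb E\max_i\langle\omega_i,\varepsilon\rangle$. Then $2L\le\nu^2\le3L$. There is a nonnegative $1$-Lipschitz function $D=D(\varepsilon)$, with $\mathbb ED^2\le C_0(\ell+1)$ for an absolute constant $C_0$, such that:*

*(a) $|\langle\omega_i,\varepsilon\rangle|\le\nu+D$ for every $i$;*

*(b) for every class and each sign, some member of the class has $\pm\langle\omega_i,\varepsilon\rangle\ge\nu-D$;*

*(c) $\|P_S\varepsilon\|\le(1-\gamma)\nu\sqrt{|S|}+D$ whenever $|S|\ge2$.*

The family combines two classical ingredients. One is a two-level generalized random energy model (Derrida, 1985), in which each column fits slightly less noise than it would in an orthogonal design. The other is a shared subspace of dimension $L$, in which part of that loss can be recovered. The Gaussian rate-distortion function limits the total recovery, and the first column already collects almost all of it.

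### 5.2 Coupling the Sites

Choose a small rational $a>0$ with $a^2\le\min(\gamma,\delta/2)$. For each site $j\le m$ and each class $\lambda$, choose a unit vector $\phi_{j,\lambda}\in\mathbb R^r$. Choose $H\in\mathbb R^{mr\times s}$ with operator norm at most one, and let $H_j$ be its $j$th block of $r$ rows. Writing $\lambda(i)$ for the class of $\omega_i$, set
$$
X_j=\begin{pmatrix}0\\ aH_j\end{pmatrix},\qquad
W_j=\begin{pmatrix}\omega_1&\cdots&\omega_d\\ a\phi_{j,\lambda(1)}&\cdots&a\phi_{j,\lambda(d)}\end{pmatrix}. \tag{4}
$$
We call the first $n_0$ rows *core rows* and the last $r$ rows *link rows*. Site 1 also receives $s$ *anchor rows*, on which the global design is $I_s$ and all other columns vanish. We add zero rows to reach $n$ observations, and rescale each column to norm $\sqrt n$.

Before rescaling, the core and anchor rows alone give a Gram matrix at least $(1-\delta/2)I$, and every squared column norm is at most $1+a^2$. The rescaled design therefore satisfies the eigenvalue condition in (1). Rescaling changes neither OPT nor the supports of minimizers, so the proofs use the unscaled columns.

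Define
$$
q=\frac1m\max\big\{\|H^Ty\|^2:\ y=(\pm\phi_{1,\lambda_1},\dots,\pm\phi_{m,\lambda_m})\big\}\in[0,1], \tag{5}
$$
where the maximum is over all signs and classes. Let $\varepsilon_j^\circ$ be the noise in the core rows of site $j$, and put $\hat\nu=m^{-1}\sum_j\max_i\langle\omega_i,\varepsilon^\circ_j\rangle$.

**Lemma 5.2.** *Give this design the canonical coefficients and noise level, and let $\kappa=s+m$. Suppose that $a$ is a sufficiently small constant and that*
$$
\ell+r+s/m\le a^{13}L. \tag{6}
$$
*With probability tending to one as $mL\to\infty$, uniformly in $H$ and the $\phi_{j,\lambda}$,*
$$
\left|\frac{\|\varepsilon\|^2-\mathrm{OPT}}{m\nu^2}-\frac1{1+a^2}-a^4q\right|\le C_1a^6, \tag{7}
$$
*where $C_1$ is absolute. The same holds with $\hat\nu$ in place of $\nu$.*

Thus the best fit to the noise reveals $q$ to within $O(a^2)$. Theorem 4.1 encodes a maximum cut in $q$, and Theorem 4.2 encodes set disjointness.

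For Theorem 4.3 we take $H$ of rank one. The spurious coefficients then align in sign across sites, as spins do in the Curie–Weiss model. Their biases accumulate in the global estimate, as in the problem of Neyman and Scott (1948), and can cancel the true effects.

## 6. Summary

The polynomial-time guarantee of Zhao and Shen extends to a bounded surplus. Under randomized Gap-ETH, it extends to no regularly growing surplus $m\le n/C$. Distributed minimization becomes expensive at a surplus of two. Over-selection consistency holds for their algorithm but fails for the estimator that the algorithm is designed to compute.

For an orthogonal design, (2) is solved by sorting, and under (1) its solution retains the true variables with high probability. Our results show that no smallest-eigenvalue bound short of one preserves these properties.

Our designs are specially constructed and have $p\le n$. We do not bound their largest sparse eigenvalues, so the results leave open what happens under a two-sided restricted isometry condition or for random designs. Theorem 4.3 is proved only for $m\le n^c$, and we have not optimized any constants.

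## References

S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45:501–555, 1998.

M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *STOC*, 2016.

Y. Chen, Y. Ye, and M. Wang. Approximation hardness for a class of sparse optimization problems. *Journal of Machine Learning Research*, 20(38):1–27, 2019.

B. Derrida. A generalization of the random energy model which includes correlations between energies. *Journal de Physique Lettres*, 46:401–407, 1985.

I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

R. Duan, Y. Ning, and Y. Chen. Heterogeneity-aware and communication-efficient distributed statistical inference. *Biometrika*, 109:67–83, 2022.

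D. Foster, H. Karloff, and J. Thaler. Variable selection is hard. In *COLT*, 2015.

M. Gao and B. Aragam. Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990, 2025.

Y. Guo, Z. Zhu, and J. Fan. Best subset selection is robust against design dependence. arXiv:2007.01478, 2020.

A. Gupte and V. Vaikuntanathan. The fine-grained hardness of sparse linear regression. arXiv:2106.03131, 2021.

A. Gupte, N. Vafa, and V. Vaikuntanathan. Sparse linear regression and lattice problems. arXiv:2402.14645, 2024.

P. Kacham and D. P. Woodruff. Sketching algorithms and lower bounds for ridge regression. arXiv:2204.06653, 2022.

B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM Journal on Discrete Mathematics*, 5:545–557, 1992.

C. Li, X. Shen, and W. Pan. Inference for a large directed acyclic graph with unspecified interventions. *Journal of Machine Learning Research*, 24(73):1–48, 2023.

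H. Lin, V. Mirrokni, and D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In *ICALP*, 2017.

B. K. Natarajan. Sparse approximate solutions to linear systems. *SIAM Journal on Computing*, 24:227–234, 1995.

J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 16:1–32, 1948.

C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43:425–440, 1991.

M. J. Wainwright. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press, 2019.

Y. Zhang, M. J. Wainwright, and M. I. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In *COLT*, 2014.

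H. Zhao and X. Shen. Distributed algorithms for high-dimensional statistical inference and structure learning with heterogeneous data. Manuscript, 2024. Later version in *Statistica Sinica*, doi:10.5705/ss.202025.0087. Our numbering follows the manuscript.

## A. Proof of Proposition 3.1

In this appendix $P_S$ projects onto the span of $X_S$. For $|S|\le\kappa$, put $T=A^0\setminus S$, $J=A^0\cup S$ and $k=|A^0\triangle S|$. Then $k\le m+2|T|$, and the projection $Q_S=P_J-P_{S\cap A^0}$ has rank at most $k$.

There are at most $p^k$ sets with a given $k$, and $\mathbb P(\chi_k^2>u)\le2^{k/2}e^{-u/4}$. So, with probability $1-O(n^{-2})$, we have $\|Q_S\varepsilon\|^2\le8\sigma^2k\log(np)$ for all $S$.

If $S$ supports a minimizer, it fits at least as well as $A^0$. Hence $\|(P_J-P_S)Y\|\le\|(P_J-P_{A^0})\varepsilon\|$. The ranges of both projections lie in that of $Q_S$, so
$$
c_1n\|\beta_T^0\|^2\le\|(I-P_S)X\beta^0\|^2\le4\|Q_S\varepsilon\|^2\le32\sigma^2(m+2|T|)\log(np).
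$$
By the signal condition, the term containing $|T|$ is at most half of the left side. This proves the first bound in (3). Applying the signal condition again gives $|T|\le m/2$, and then $k\le2m$. □

## B. Proof of Lemma 5.1

Here and below we use Gaussian concentration (Wainwright, 2019, Theorem 2.26): a $1$-Lipschitz function of a standard Gaussian vector is $1$-sub-Gaussian about its mean. In particular its variance is at most one, and the maximum of $J$ such centered functions has mean at most $\sqrt{2\log J}$.

**Construction.** Fix a small rational $\alpha>0$ with $\alpha^2\le\delta/4$. In this appendix $O(\cdot)$ hides absolute constants, and $o(\cdot)$ refers to $L\to\infty$ with $\alpha$ fixed. Put
$$
R^2=4L\log2,\quad R_1=\tfrac23\alpha R,\quad N=\lceil e^{R_1^2/2}\rceil,\quad f=\frac{(R+\alpha R_1)^2}{1+\alpha^2},\quad \rho=\frac{1+2\alpha^2/3}{1+\alpha^2},\quad x=1-\rho .
$$
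Then $x\asymp\alpha^2$, and direct calculation gives
$$
f=\rho\big(R^2+\tfrac32R_1^2\big)=R^2+R_1^2-\frac{R_1^2}{4(1+\alpha^2)}\ge R^2+\tfrac34R_1^2. \tag{8}
$$

For $Z\sim N(0,1)$ and $t=\sqrt x$, define
$$
\psi=\mathbb E[Z\tanh(tZ)],\quad I=t\psi-\mathbb E\log\cosh(tZ),\quad U=\sqrt{R^2-2LI}+\alpha R_1,\quad b=\frac{(1+\alpha^2)\psi\sqrt L}{U}.
$$
Taylor expansion gives $\psi=t-t^3+O(t^5)$ and $\mathbb E\log\cosh(tZ)=t^2/2-t^4/4+O(t^6)$. Therefore
$$
\psi^2=x-2x^2+O(x^3),\qquad 2I=x-\tfrac32x^2+O(x^3). \tag{9}
$$
The number $b$ does not depend on $L$, and $b<\alpha$.

For $k\le N$ and $\theta,\theta'\in\{\pm1\}^L$, set
$$
\omega_{k,\theta,\theta'}=\frac{e_{k,\theta,\theta'}\oplus\alpha e_k\oplus b\theta/\sqrt L}{\sqrt{1+\alpha^2+b^2}}\in\mathbb R^{d}\oplus\mathbb R^N\oplus\mathbb R^L,\qquad d=N4^L,
$$
where the $e$'s are standard basis vectors. The first component gives the bound on the Gram matrix. For large $L$ we have $n_0=d+N+L\le8^L$ and $\nu^2\le2\log d\le3L$.

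The class of a vector is given by the first $\ell$ coordinates of $\theta'$, so all classes have the same Gram matrix. Write the noise as $\varepsilon=\zeta\oplus\xi\oplus g$.

**Step 1: one column.** Given $g$, draw $\theta$ with probability
$$
2^{-L}\exp\Big\{t\langle\theta,g\rangle-\sum_i\log\cosh(tg_i)\Big\}.
$$
By the law of large numbers, with probability tending to one, $\langle\theta,g\rangle=\psi L+o(L)$ and the exponent equals $LI+o(L)$. Hence, with probability tending to one over $g$, at least $2^Le^{-LI-o(L)}$ vectors $\theta$ satisfy $\langle\theta,g\rangle\ge\psi L-o(L)$.

Choose $k$ to maximize $\xi_k$, so that $\xi_k=R_1+o_P(\sqrt L)$. This $k$, these $\theta$, and all $\theta'$ index at least $4^Le^{-LI-o(L)}$ coordinates of $\zeta$, chosen independently of $\zeta$. Their maximum is at least $\sqrt{R^2-2LI}-o_P(\sqrt L)$. Since $\max_i\langle\omega_i,\varepsilon\rangle$ has variance at most one,
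$$
\nu^2\ge\frac{(U+b\psi\sqrt L)^2}{1+\alpha^2+b^2}-o(L)=\frac{U^2}{1+\alpha^2}+\psi^2L-o(L).
$$

The inequality $\sqrt{1-v}\ge1-v/2-v^2/2$ on $[0,1]$ gives $U^2/(1+\alpha^2)\ge f-2\rho LI-O(x^3L)$. By (9), $\psi^2-2\rho I=x^2/2+O(x^3)$. For small $\alpha$ and large $L$ we conclude that
$$
\nu^2\ge f+0.4\,x^2L\ge2L. \tag{10}
$$
There is slack in (10), so we may replace $b$ by a nearby rational constant. The entries of the vectors can then be computed in time polynomial in $n_0$ and the precision.

**Step 2: a uniform bound on the noise.** Put $\eta=x^2/60$ and $k_0=\lceil4/x^2\rceil$. For a nonempty index set $S$, let $\mathcal K(S)$ be its set of first indices. Let $Q_S$ project $\mathbb R^L$ onto the span of its vectors $\theta$. Define
$$
\Theta_S=\log\frac{\|g\|^2}{\|g-Q_Sg\|^2}\ \text{ if }|S|\le k_0,\qquad \Theta_S=0\ \text{ otherwise}.
$$
We claim that, with probability tending to one, every $S$ satisfies
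$$
Z_S:=\|\zeta_S\|^2+\|\xi_{\mathcal K(S)}\|^2+L\Theta_S\le|\mathcal K(S)|R_1^2+|S|(R^2+\eta L). \tag{11}
$$

If $|S|\le k_0$ and $Q_S$ has rank $j$, then $e^{-\Theta_S}\sim\mathrm{Beta}((L-j)/2,\,j/2)$. For fixed $u\in(0,1/2)$,
$$
\mathbb Ee^{uL\Theta_S}=\frac{\Gamma((L-j)/2-uL)\,\Gamma(L/2)}{\Gamma((L-j)/2)\,\Gamma(L/2-uL)}\longrightarrow(1-2u)^{-j/2}.
$$
The three terms of $Z_S$ are independent. So $\mathbb Ee^{uZ_S}\le C_u^{|S|}$ for all $S$ and large $L$.

The number of sets with $|S|=j$ and $|\mathcal K(S)|=i\le j$ is at most
$$
N^i\binom{i4^L}{j}\le(2e)^je^{(iR_1^2+jR^2)/2}.
$$
By Markov's inequality, (11) fails for some $S$ with probability at most
$$
\sum_{j\ge1}j(2eC_u)^j\exp\{3(\tfrac12-u)Lj-u\eta Lj\}.
$$
This tends to zero when $u$ is close enough to $1/2$, which proves the claim. With probability tending to one we also have
$$
\max_k\xi_k^2\le R_1^2+\eta L,\qquad \|g\|^2\le(1+\eta)L. \tag{12}
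$$

**Step 3: several columns.** Assume (11) and (12). Split $S$ into groups $S_k$ by first index. Let $G_k$ be the squared norm of the projection of $\zeta\oplus\xi$ onto the span of the vectors $e_{k,\theta,\theta'}\oplus\alpha e_k$ indexed by $S_k$. Put $E_k=\|\zeta_{S_k}\|^2+\xi_k^2-R_1^2-|S_k|R^2$. We show that
$$
G_k\le|S_k|(f+\eta L)+\rho E_k. \tag{13}
$$

If $S_k=\{i\}$, the Cauchy–Schwarz inequality gives
$$
G_k=\frac{(\zeta_i+\alpha\xi_k)^2}{1+\alpha^2}\le\frac{R+\alpha R_1}{1+\alpha^2}\Big(\frac{\zeta_i^2}R+\frac{\alpha\xi_k^2}{R_1}\Big)=\rho(\zeta_i^2+\xi_k^2)+\tfrac\rho2\xi_k^2 .
$$
Now (13) follows from (8) and (12).

If $|S_k|\ge2$, then (8) gives $G_k\le\|\zeta_{S_k}\|^2+\xi_k^2\le|S_k|f+E_k$. Applying (11) to $S_k$ gives $(1-\rho)E_k\le\eta L|S_k|$, and (13) follows again.

The groups span orthogonal spaces, so $\|P_S\varepsilon\|^2\le\sum_kG_k+\|Q_Sg\|^2$. By (11), $\sum_kE_k\le\eta L|S|-L\Theta_S$. Therefore
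$$
\|P_S\varepsilon\|^2\le|S|(f+2\eta L)+\big(\|Q_Sg\|^2-\rho L\Theta_S\big).
$$
If $|S|\le k_0$, the last bracket is at most
$$
\eta L+L\max_{v\ge0}(1-e^{-v}-\rho v)=\eta L+L(1-\rho+\rho\log\rho)\le\eta L+0.6\,x^2L,
$$
because $1-\rho+\rho\log\rho=x^2/2+O(x^3)$. If $|S|>k_0$, it is at most $(1+\eta)L\le\eta L+x^2L|S|/4$.

Together with (10), these bounds show that every $S$ with $|S|\ge2$ satisfies
$$
\frac{\|P_S\varepsilon\|^2}{|S|}\le f+0.3\,x^2L+3\eta L\le\nu^2-0.05\,x^2L\le(1-\gamma)^2\nu^2,\qquad\gamma=\frac{x^2}{120}. \tag{14}
$$

**Step 4: the function $D$.** Let $D$ be the maximum of zero and the three $1$-Lipschitz functions
$$
\max_i|\langle\omega_i,\varepsilon\rangle|-\nu,\qquad
\max_{\lambda,\pm}\Big\{\nu-\max_{i:\lambda(i)=\lambda}\pm\langle\omega_i,\varepsilon\rangle\Big\},\qquad
\max_{|S|\ge2}\Big\{\|P_S\varepsilon\|-(1-\gamma)\nu\sqrt{|S|}\Big\}.
$$
Properties (a)–(c) hold by definition.

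The first function has mean at most $\sqrt{2\log2}$. The class maxima have a common mean, which is at least $\nu-\sqrt{2\ell\log2}$. So the second function has mean at most a constant times $\sqrt{\ell+1}$. The third has a nonpositive median, by (14). Gaussian concentration now gives $\mathbb ED^2\le C_0(\ell+1)$. □

## C. Proof of Lemma 5.2

Let $D_j=D(\varepsilon_j^\circ)$, and let $\varepsilon_*\in\mathbb R^{mr+s}$ be the noise in the link and anchor rows. Put
$$
\Xi=\Big(\sum_jD_j^2\Big)^{1/2}+\|\varepsilon_*\|.
$$
This is a $\sqrt2$-Lipschitz function of the noise, and (6) bounds its mean by $O(a^{13/2}\sqrt{mL})$. For small $a$, with probability tending to one,
$$
\Xi\le a^6\nu\sqrt m,\qquad\|\varepsilon\|\le2\sqrt n. \tag{15}
$$
We work on this event. Lemma 5.1(a,b) gives $|\hat\nu-\nu|\le a^6\nu$, so it suffices to prove (7) for $\nu$.

By (1), any coefficient vector with a zero global coordinate has residual norm at least $6\sqrt{n/2}-\|\varepsilon\|>\|\varepsilon\|$. Every minimizer therefore uses all the global columns. Let $\Pi$ project onto their orthogonal complement, and let $W$ collect the site-specific columns. Then
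$$
\|\varepsilon\|^2-\mathrm{OPT}=\|(I-\Pi)\varepsilon\|^2+G,\qquad
\sqrt G=\max_{0<\|\beta\|_0\le m}\frac{\langle\varepsilon,\Pi W\beta\rangle}{\|\Pi W\beta\|}.
$$
The first term is at most $\|\varepsilon_*\|^2\le a^{12}m\nu^2$.

For site-specific coefficients $\beta$, put $v_j=\sum_i\beta_{ji}\omega_i$ and $z_j=\sum_i\beta_{ji}\phi_{j,\lambda(i)}$. Let $M=I+a^2HH^T$. The global columns vanish on the core rows, and
$$
\min_t\{\|az-aHt\|^2+\|t\|^2\}=a^2z^TM^{-1}z.
$$
Consequently
$$
\|\Pi W\beta\|^2=\sum_j\|v_j\|^2+a^2z^TM^{-1}z,\qquad
\Big|\langle\varepsilon,\Pi W\beta\rangle-\sum_j\langle\varepsilon_j^\circ,v_j\rangle\Big|\le\|\varepsilon_*\|\,\|\Pi W\beta\|. \tag{16}
$$

**Lower bound.** Take $y$ attaining (5). At each site, choose a column given by Lemma 5.1(b) for the class and sign of $y_j$, and use that sign as its coefficient. Then $z=y$. Since $M^{-1}\preceq I-a^2HH^T+a^4I$,
$$
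m\le\|\Pi W\beta\|^2\le m(1+a^2-a^4q+a^6).
$$
By (16),
$$
\sqrt G\ge\nu\sqrt m\,(1+a^2-a^4q+a^6)^{-1/2}-\Xi. \tag{17}
$$

**Upper bound.** Suppose $\beta$ uses $k_j$ columns at site $j$. Put $w_j=k_j$ if $k_j\le1$, and $w_j=(1-\gamma)\sqrt{k_j}$ otherwise. Lemma 5.1(a,c) gives $\langle\varepsilon_j^\circ,v_j\rangle\le(\nu w_j+D_j)\|v_j\|$.

Define $y_j=z_j/\|z_j\|$ if $k_j=1$, and $y_j=0$ otherwise. Then $\langle y,z\rangle=\sum_{k_j=1}\|v_j\|$. The vector $y$ is the average of two vectors admissible in (5), so $y^TMy\le m(1+a^2q)$.

Let $u=1/(1+a^2)$, so that $u+a^2u=1$. Then
$$
\sum_jw_j\|v_j\|=u\sum_{k_j=1}\|v_j\|+\sum_{k_j\ge2}w_j\|v_j\|+a^2u\langle y,z\rangle .
$$
Since $a^2\le\gamma$, we have $1-\gamma\le u$. Also $\sum_jk_j\le m$. The Cauchy–Schwarz inequality and (16) give
$$
\Big(\sum_jw_j\|v_j\|\Big)^2\le\big(u^2m+a^2u^2\,y^TMy\big)\|\Pi W\beta\|^2\le m(u+a^4q)\|\Pi W\beta\|^2 .
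$$
Therefore
$$
\sqrt G\le\nu\sqrt m\,\Big(\frac1{1+a^2}+a^4q\Big)^{1/2}+\Xi. \tag{18}
$$
Squaring (17) and (18) and using (15) proves (7). □

## D. Proofs of Theorems 4.1 and 4.2

In both proofs take $L=\lfloor\frac14\log_2(n/m)\rfloor$. Under (6), the design needs at most $m(8^L+L)\le n$ rows. If $c\le a^6/3$, the permitted optimization error is at most $a^6m\nu^2$. By Lemma 5.2, a successful output $\tilde\beta$ then determines $q$ to within $O(a^2)$ through the value of $\|\varepsilon\|^2-\mathrm{RSS}(\tilde\beta)$.

**Proof of Theorem 4.1.** Put $\ell=r=\lfloor a^{13}L/(2+\Delta)\rfloor$. Choose $C$ so large that $m\le n/C$ implies $L\ge L_0$ and $\ell\ge1$.

Given a graph with a large number $V$ of vertices, take the least sufficiently large $n$ with $m\ell\ge V$. Increasing $n$ by one at most doubles each of $m$ and $\ell$, so $m\ell\le4V$. Add isolated vertices to reach $m\ell$ vertices, and assign $\ell$ of them to each site.

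Let the $\phi_{j,\lambda}$ run through $\{\pm1\}^\ell/\sqrt\ell$. Let $H$ be the signed vertex-edge incidence matrix divided by $\sqrt{2\Delta}$. The graph Laplacian has norm at most $2\Delta$, so $\|H\|\le1$. The number of edges is $s\le\Delta m\ell/2$, so (6) holds. A sign vector defines a cut, and each cut edge contributes $2/(\Delta\ell)$ to $\|H^Ty\|^2$. Hence
$$
q=\frac{2\,\mathrm{MaxCut}}{\Delta m\ell}.
$$

Generate the noise, run the algorithm, and estimate $q$ from (7) using $\hat\nu$. With probability at least $3/4-o(1)$, this estimates the maximum cut to within $O(\Delta a^2V)$. Fix $a$ so small that this is at most $\eta_0V$.

The design and noise can be generated to any requested precision with polynomial overhead, so the total time is $(nT(n))^{O(1)}$. We have $m\log(n/m)=O(V)$, with a constant depending on $a$ and $\Delta$. Since $m\to\infty$, we also have $\log n=o(m\log(n/m))$. If $T(n)\le(n/m)^{cm}$ for all large $n$ and $c$ is small enough, the total time is $O(2^{\eta_0V})$. This contradicts Hypothesis H.

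If $m\ge n^{c'}$, then $n\le(4V)^{1/c'}$. A polynomial bound on $T$ would then give a polynomial-time estimate of the maximum cut, and hence $\mathrm{NP}\subseteq\mathrm{BPP}$. □

**Proof of Theorem 4.2.** Put $\ell=\lfloor a^{13}L/31\rfloor$, $r=s=20\ell$ and $J=2^\ell$. Then (6) holds and $p_0\le\log n$.

Fix unit vectors $u_1,\dots,u_{J+2}\in\mathbb R^r$ whose pairwise inner products have magnitude at most $1/2$. Such vectors exist, because a pair of independent normalized sign vectors violates this bound with probability at most $2e^{-r/8}$.

Suppose site $j\in\{1,2\}$ holds a set $E_j\subseteq\{1,\dots,J\}$. It sets $\phi_{j,\lambda}=u_\lambda$ for $\lambda\in E_j$, and $\phi_{j,\lambda}=u_{J+j}$ otherwise. Take $H_1=H_2=I_r/\sqrt2$. Each site can generate its own data without communication, and
$$
q=\tfrac12\Big(1+\max_{\lambda,\lambda'}|\langle\phi_{1,\lambda},\phi_{2,\lambda'}\rangle|\Big).
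$$
Thus $q=1$ if $E_1\cap E_2\ne\emptyset$, and $q\le3/4$ otherwise.

Run the protocol. Site 1 then sends its contribution to $\|\varepsilon\|^2-\mathrm{RSS}(\tilde\beta)$, rounded to an integer and clipped to $[-5n,5n]$. This takes $O(\log n)$ bits. Clipping has no effect when the protocol succeeds and (15) holds. For small $a$, site 2 can now use (7) to decide whether the sets intersect, with probability at least $3/4-o(1)$.

Deciding this with probability $2/3$ requires $\Omega(J)$ bits (Kalyanasundaram and Schnitger, 1992). Since $J$ is at least a fixed positive power of $n$, the theorem follows. □

## E. Proof of Theorem 4.3

**Construction.** By scaling we may take $\sigma=1$. We choose constants in the following order: $a$ small in terms of $\gamma$; then $\eta$ small compared with $a^4$; then $C\ge1/\eta$ large and $c$ small.

Use (4) with $L=\lfloor\frac14\log_2n\rfloor$, $\ell=0$, $r=1$ and $\phi_{j,\lambda}=1$. Let every entry of $H$ equal $1/\sqrt{ms}$. Add one more site, the *reserve*. Its global design is zero, and its site-specific design is the identity matrix of order $\lceil e^{\mu^2/2}\rceil$, where $\mu=(1-\gamma/2)\nu$. The design needs $O(m8^L)=o(n)$ rows, and the eigenvalue bound is unaffected.

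Before rescaling, give the global effects the prescribed signs and the magnitude
$$
t_*=\frac{\vartheta}{1+\vartheta}\,\nu\sqrt{\frac ms},\qquad\vartheta=\frac{a^2}{1+a^2}.
$$
After rescaling, $\beta_*\ge t_*/\sqrt n$. This gives the stated bound on $\beta_*$. For large $C$ it also gives (1) and $t_*\ge\nu$.

Let $g_j$ be the noise in the link row of site $j$, and let $\xi\in\mathbb R^s$ be the anchor noise. Put $M_j^\pm=\max_i\pm\langle\omega_i,\varepsilon_j^\circ\rangle$, which has mean $\nu$ and variance at most one. We work on the event that:

- all $D(\varepsilon_j^\circ)$, $|g_j|$ and $|\xi_i|$ are at most $\eta\nu$;
- both sums $m^{-1/2}\sum_j\{\pm a(M_j^\pm-\nu)-g_j\}$ have magnitude at most $\eta\nu$;
- the $\kappa$ largest absolute noise values at the reserve lie in $[\mu-\eta\nu,\mu+\eta\nu]$.

This event has probability tending to one when $c$ is small. The first item follows from Gaussian concentration and a union bound, since $m\le n^c$ and $\nu^2\asymp\log n$. The second follows from Chebyshev's inequality. For the third, the expected number of values above $\mu+\eta\nu$ tends to zero. The number above $\mu-\eta\nu$ is binomial with mean at least $e^{\eta\nu\mu/2}\gg\kappa$.

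Fix a minimizer $\hat\beta$. Put $t=\beta_0^0-\hat\beta_0$ and $h=a\mathbf 1^Tt/\sqrt{ms}$. Up to a term depending only on the noise, its residual sum of squares is
$$
F=\|t+\xi\|^2+\sum_{j\le m}\{(h+g_j)^2-G_j\}-G_{\rm res}. \tag{19}
$$
Here the *gain* $G_j$ is the squared norm of the projection of $\varepsilon_j^\circ\oplus(h+g_j)$ onto the site-specific columns used at site $j$. The gain $G_{\rm res}$ is the sum of the squared noise values selected at the reserve.

**Step 1: each of the first $m$ sites uses exactly one column.** By Lemma 5.1, the reduction in squared residual on the core and reserve rows is at most $\kappa(1+\eta)^2\nu^2$. Comparing $\hat\beta$ with $\beta^0$ gives
$$
\|t+\xi\|^2\le\|\xi\|^2+\|g\|^2+\kappa(1+\eta)^2\nu^2 .
$$
Since $s\le\eta m$, it follows that $\|t\|\le2\nu\sqrt m$. Hence $|h+g_j|\le3a\nu$.

Holding $t$ fixed, the available gains satisfy three bounds.

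- The best single column at a site gains at least $(1-\eta)^2\nu^2/(1+a^2)\ge(1-\gamma/4)\nu^2$.
- Each of the $\kappa$ best reserve columns gains between $(1-5\gamma/4)\nu^2$ and $(1-3\gamma/4)\nu^2$.
- Any $k\ge2$ columns at one of the first $m$ sites gain at most $k(1-\gamma+\eta)^2\nu^2+9a^2\nu^2\le k(1-3\gamma/2)\nu^2$.

If a site used $k\ge2$ columns, replacing them by $k$ unused reserve columns would improve the fit. If a site used none, its best column could replace a selected reserve column. If no reserve column were selected, that column could simply be added, since at most $s+m-1$ columns would be in use.

So each site uses exactly one column. Writing $T=\{i:\hat\beta_{0i}=0\}$, the reserve uses at most $|T|$ columns, and
$$
G_{\rm res}\le|T|\nu^2\le s\nu^2. \tag{20}
$$

**Step 2: the sites agree on a sign.** By Step 1,
$$
G_j=\max_\pm\frac{\{M_j^\pm\pm a(h+g_j)\}^2}{1+a^2}. \tag{21}
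$$
If every site takes the same sign in (21), then $F=Q^\pm(t)-G_{\rm res}$, where
$$
Q^\pm(t)=\|t+\xi\|^2+\frac1{1+a^2}\sum_j(h+g_j\mp aM_j^\pm)^2-\sum_j(M_j^\pm)^2 .
$$
Every value of $Q^\pm$ is attained by a feasible point. In particular,
$$
F\le Q^+(t_*\mathbf 1)=-\frac{m\nu^2}{1+\vartheta}+O(\eta m\nu^2).
$$

If $a|h|\le3\eta\nu$, then (19)–(21) give $F\ge-m\nu^2/(1+a^2)-O(\eta m\nu^2)$. This is impossible for small $\eta$, because
$$
\frac1{1+\vartheta}-\frac1{1+a^2}=\frac{a^4}{(1+a^2)(1+2a^2)} .
$$
Hence $a|h|>3\eta\nu$. Since $|M_j^+-M_j^-|\le2\eta\nu$ and $|g_j|\le\eta\nu$, the maximum in (21) is attained at the sign of $h$ for every $j$. We call this sign the *phase* of the minimizer.

**Step 3: effects whose sign equals the phase are discarded.** Let $\mathcal A=I+\vartheta\mathbf 1\mathbf 1^T/s$. Completing the square gives
$$
Q^\pm(t)=Q^\pm_{\min}+(t-t^\pm)^T\mathcal A(t-t^\pm),\qquad
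\mathcal At^\pm=-\xi+\frac{a\sum_j(\pm aM_j^\pm-g_j)}{(1+a^2)\sqrt{ms}}\,\mathbf 1 .
$$
The absolute row sums of $\mathcal A^{-1}$ are at most two. On our event this gives
$$
\|t^\pm\mp t_*\mathbf 1\|_\infty\le4\eta\nu. \tag{22}
$$

Suppose the phase is positive, and put $e=t-t^+$. Since $F\le Q^+_{\min}$, (20) gives $\|e\|^2\le s\nu^2$. So $\bar e=\mathbf 1^Te/s$ satisfies $|\bar e|\le\nu$.

Suppose that $\beta^0_{0i}=t_*$ but $\hat\beta_{0i}\ne0$. Then $t_i$ can be varied freely, so $e_i+\vartheta\bar e=0$. By (22),
$$
|\hat\beta_{0i}|=|t_*-t_i|\le(a^2+4\eta)\nu .
$$
Setting this coefficient to zero increases $Q^+$ by at most $2(a^2+4\eta)^2\nu^2$. It also frees a place for a reserve column, which gains more than $\nu^2/2$. This contradicts optimality.

So the positive phase discards every positive effect. The same argument shows that the negative phase discards every negative effect. This proves part 1.

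**Step 4: all effects positive.** In the negative phase, each $i\in T$ has $t_i-t_i^-\ge2t_*-4\eta\nu\ge\nu$. By (20), this gives $F\ge Q^-_{\min}$.

On the other hand, take all global coefficients zero, the positive-phase column at each site, and the $s$ best reserve columns. By (22), this feasible point has value at most
$$
Q^+_{\min}+2s(4\eta\nu)^2-s(1-5\gamma/4)\nu^2\le Q^+_{\min}-s\nu^2/2 .
$$
Every minimizer therefore has positive phase, and so has $\hat\beta_0=0$, whenever
$$
Q^+_{\min}-Q^-_{\min}<s\nu^2/2. \tag{23}
$$
Replacing $\varepsilon$ by $-\varepsilon$ exchanges $Q^+_{\min}$ and $Q^-_{\min}$. Hence (23) has probability at least $1/2$.

Finally, $Q^\pm_{\min}+\|M^\pm\|^2$ is the residual sum of squares from regressing $(\pm M^\pm,g,\xi)\in\mathbb R^{2m+s}$ on one fixed design. Let $J^\pm$ be the norm of the fitted vector. Then
$$
Q^+_{\min}-Q^-_{\min}=(J^-)^2-(J^+)^2 .
$$
The variables $J^\pm$ are $1$-Lipschitz functions of $\varepsilon$ with equal means, so $J^+-J^-=O_P(1)$. On our event both are at most $2\nu\sqrt m$. Thus the left side of (23) is $O_P(\nu\sqrt m)$. If $s^2\log n/m\to\infty$, this is $o_P(s\nu^2)$, and (23) holds with probability tending to one. □
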